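# Counting and Timing the Exits from the Symmetric Plateau under Power-Law Data Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network trained from small weights first stalls on a plateau where all hidden units are equal. Worschech and Rosenow computed the escape time for inputs of dimension $N$ whose covariance has $L$ distinct power-law eigenvalues. They replaced the teacher overlaps by a permutation-symmetric matrix and found a time of order $M^2/(\eta L)$ for $M$ hidden units. We ask what the plateau looks like for the teacher that was actually drawn. For every covariance and every linearly independent teacher, we prove that the plateau is a strict saddle and count its unstable modes. For a random teacher, we determine the order of the escape time for all large widths and all eigenvalue multiplicities $N/L$. The quadratic law holds only while $M\ln M\lesssim N/L$. For $L=N$ the escape time is linear in $M$ and stays random as $M\to\infty$. In that case only half of the modes are unstable, and for a spectrum $l^{-(1+\beta)}$ their rates follow a power law with exponent $3/2+2\beta$.

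## 1 Introduction

Before a committee machine reaches its late-time scaling law, its hidden units must separate. The time this takes is set by the instability of the symmetric plateau. Worschech and Rosenow (2025), cited below as WR, computed this instability for power-law data. They also observed that the teacher overlaps then fail to self-average, so that the student-teacher order parameters settle at $M$ different heights. To obtain a closed formula, they averaged these differences away. We show that for a wide teacher these differences drive the escape.

**Scope of Study.** We keep the networks, the data model and the small learning rate dynamics of WR, and make no ansatz for the teacher. Our subject is the first exit from the fully symmetric plateau. We do not treat later plateaus or the noise of a finite learning rate.

**Symmetric vs. Random Teachers.** On the plateau, the common student vector is close to the mean of the rescaled teacher vectors. When each eigenvalue has large multiplicity $m=N/L$, its overlap with teacher unit $n$ is approximately
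$$\frac1{2M}\left(1+\sqrt{M\nu}\,Z_n\right),$$
where $\nu\asymp1/m$ and $Z_n$ is standard normal. A symmetric ansatz discards the dependence on $n$. Once $M$ exceeds $m$, that dependence dominates and gives the overlaps both signs. Our main **contributions** are:

- For every covariance and every linearly independent teacher, the plateau is unstable. Its number of unstable modes equals, up to one, the number of positive overlaps.
- We prove that the largest escape rate determines the plateau length for small initial weights.
- For a random teacher and $K$ student units, the escape time has order $\frac K{\eta L}\min\{M,\sqrt{Mm/\ln M},\,m\}$.
- We find the fraction of unstable modes, the power law of their rates, and the limit distribution of the escape time.

## 2 Related work

**Statistical Mechanics of the Plateau.** Saad and Solla (1995) analyzed the plateau for white noise. Biehl, Riegler and Wöhler (1996) related its length heuristically to the escape time and the initial weights. Yoshida and Okada (2019) derived order parameter equations for correlated inputs, on which WR build. The formula of WR is the closest earlier result, and we recover it for permutation-symmetric teachers. More recently, Zhou, Barbier and Goldt (2026) studied the onset of specialization at extensive width, and Bocchi et al. (2026) studied escape in quadratic networks. Rawal and DeWeese (2026) studied saddle escape in deep networks, including the effect of anisotropy. To our knowledge, the escape rates of a random committee on power-law data have not been determined.

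**Geometry of Symmetric Critical Points.** Fukumizu and Amari (2000) showed that a single matrix governs the stability of duplicated hidden units, and that such points can be local minima. Liu, Wu and Wang (2019) call it the splitting matrix. We use this idea, and our contribution is to determine the signature and spectrum of that matrix. Şimşek et al. (2023) solved the approximation of an orthonormal error-function teacher by one unit.

## 3 Setup

**Dataset.** Inputs are $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^N$, with $\Sigma$ positive definite and $\operatorname{Tr}\Sigma=1$. Thus $x$ is the vector $\xi/\sqrt N$ of WR. Section 4 allows any such $\Sigma$. In Section 5 it is diagonal, with entries
$$\lambda_j=\lambda_+\lceil j/m\rceil^{-(1+\beta)},\qquad m=N/L\in\mathbb N,\quad\beta>0.$$
Put $\nu=\operatorname{Tr}\Sigma^2$. Then $\lambda_+\asymp\nu\asymp m^{-1}$ and $\operatorname{Tr}\Sigma^4\asymp m^{-3}$, with constants depending only on $\beta$. White noise is the case $L=1$.

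**Student-Teacher Setup.** Let $g(u)=\operatorname{erf}(u/\sqrt2)$ and $K,M\ge2$. With the normalization of the appendices of WR, the teacher and student are
$$\zeta(x)=\frac1{\sqrt M}\sum_{n=1}^Mg(B_n\cdot x),\qquad\sigma(x)=\frac{\sqrt M}K\sum_{i=1}^Kg(J_i\cdot x).$$
The generalization error is $\epsilon_g=\frac12\mathbb E_x(\sigma-\zeta)^2$.

**Rescaled Weights.** Let $\psi(J)=\Sigma^{1/2}J/\sqrt{1+J^\top\Sigma J}$, a diffeomorphism onto the open unit ball. Write $w_i=\psi(J_i)$, $b_n=\psi(B_n)$ and $\phi=\arcsin$. The standard Gaussian integral (Saad and Solla, 1995) gives
$$\epsilon_g=\frac{M}{\pi K^2}\sum_{i,j}\phi(w_i\cdot w_j)-\frac2{\pi K}\sum_{i,n}\phi(w_i\cdot b_n)+\text{const}.\tag1$$

**Dynamical Equations.** The order parameter equations to first order in $\eta$ are those of the flow
$$\dot J_i=-\eta\nabla_{J_i}\epsilon_g .$$
Time $t$ counts examples, so the time variable of WR is $\alpha=t/N$. The trajectory started at zero keeps all units equal and converges to a critical point $J^*$ (Appendix A.3). We call $J^*$ the *plateau* and write $\epsilon_g^*$ for its error.

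## 4 Arbitrary teacher

### 4.1 Escape rates

Suppose all $w_i$ equal $w$, and put $q=|w|^2$ and $s_n=w\cdot b_n$. By (1), this configuration is critical exactly when
$$\phi'(q)\,w=\frac1M\sum_n\phi'(s_n)\,b_n.\tag2$$
Define
$$S=\sum_n\phi''(s_n)\,b_nb_n^\top-M\phi''(q)\,ww^\top,\qquad\mathcal R=\Sigma^{1/2}(I-ww^\top)\,S\,(I-ww^\top)\Sigma^{1/2}.$$
Let $\mu_1\ge\mu_2\ge\dots$ denote the eigenvalues of a symmetric matrix. Appendix A.1 shows that differences between student units grow at the *escape rates*
$$\rho_k=\frac{2\eta(1-q)}{\pi K}\,\mu_k(\mathcal R).\tag3$$
Each rate occurs $K-1$ times, and no perturbation grows faster than $\rho_1$.

For orthonormal $\Sigma^{1/2}B_n$ and $B_n^\top\Sigma^2B_{n'}=\nu\delta_{nn'}$, equation (2) is solved by the mean of the $b_n$, with $s_n=q=1/(2M)$. For $K=M$, equation (3) then gives $M-1$ equal positive rates
$$\frac{2\eta\nu}{\pi\sqrt{2M-1}\,(2M+1)^{3/2}},$$
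in agreement with WR.

### 4.2 Number of unstable modes

Let $n_u$ be the number of positive escape rates and $n_+$ the number of units with $s_n>0$. The sign of $s_n$ is that of the student-teacher order parameter $J_i^\top\Sigma B_n$.

**Theorem 1.** *If $B_1,\dots,B_M$ are linearly independent, then at every symmetric critical point $n_u\in\{n_+-1,\,n_+\}$ and $n_u\ge1$.*

So no covariance can turn the plateau of such a teacher into a trap. Independence cannot be dropped. For $N=1$ and $(b_1,b_2,b_3)=\varepsilon(2,2,-3)$ with small $\varepsilon$, equation (2) has a solution $w=\varepsilon/3+O(\varepsilon^3)$. There $S=-(\frac{11}3+\frac1{27})\varepsilon^4+O(\varepsilon^6)<0$, so this point is a strict local minimum.

### 4.3 Plateau length

**Theorem 2.** *Fix a teacher with $\rho_1>0$ at the plateau, and start from $J_i(0)=\sigma_JG_i$ with independent standard Gaussian vectors $G_i$. There is $\delta_0>0$ such that, almost surely and for every $\delta\in(0,\delta_0)$, the time during which $|\epsilon_g-\epsilon_g^*|\le\delta$ is*
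$$(1+o(1))\,\rho_1^{-1}\ln(1/\sigma_J)\qquad\text{as }\sigma_J\to0.$$

In units of $\alpha$, the escape time is therefore $\tau_{\rm esc}=1/(N\rho_1)$.

## 5 Random teacher

From now on the $B_n$ are independent standard Gaussian vectors, and all quantities refer to the plateau. Limits are taken along any sequence with $M,N\to\infty$. The exponent $\beta$ is fixed, while $K$ and $L$ may vary freely. We write $X\asymp_Pa$ if for each $\varepsilon>0$ there is $C$ such that eventually $\mathbb P(C^{-1}\le X/a\le C)\ge1-\varepsilon$.

### 5.1 Scaling with width

**Theorem 3.** *(a) The escape time satisfies*
$$\tau_{\rm esc}\asymp_P\frac K{\eta L}\,\min\left\{M,\ \sqrt{\frac{Mm}{\ln M}},\ m\right\}.$$
*(b) If $M/m\to0$, then*
$$\tau_{\rm esc}=(1+o_P(1))\,\frac{2\pi KM}{\eta N\nu}\cdot\frac1{1+\sqrt{2M\nu\ln M}}.$$

For $K=M$ there are three regimes.

| Width | Order of $\eta L\,\tau_{\rm esc}$ |
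|---|---|
| $M\ln M\lesssim m$ | $M^2$ |
| $M/\ln M\lesssim m\lesssim M\ln M$ | $M^{3/2}\sqrt{m/\ln M}$ |
| $m\lesssim M/\ln M$ | $Mm$ |

The formula of WR is asymptotically exact when $M\ln M/m\to0$, and has the wrong order when $M\ln M/m\to\infty$. In the middle regime, the rate is set by the largest overlap. The case $L=N$, which WR use in their simulations of the width dependence, belongs to the last regime. There the quadratic law is too large by a factor of order $M$.

### 5.2 Spectrum of escape rates

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *(a) If $M\le N$, then $n_u/M-\Phi(1/\sqrt{M\nu})\to0$ in probability.*

*(b) If $k\ge\max(m,2)$ and $k=o(\min(N,M/\ln M))$, then*
$$\rho_k\asymp_P\frac\eta{Km^2}\left(\frac km\right)^{-(3/2+2\beta)}.$$

The unstable fraction thus falls from $1$ to $1/2$ as $M$ passes $m$. The single degenerate rate of the symmetric ansatz spreads into a power law.

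### 5.3 Asymptotic distribution

Fix $m$ and take the spectrum with $L=\infty$. For an infinite sequence $B$ of independent standard normals, $b=\psi(B)$ and $y=\Sigma^{1/2}b$ are bounded random elements of $\ell^2$. Let $(h,\mathcal T)$ be centered Gaussian with the covariance of $(b,\ b\otimes y\otimes y)$. Contracting the first index of $\mathcal T$ with $h$ gives a symmetric Hilbert–Schmidt operator $\mathcal T[h]$. Let $\mu_*$ be the top of its spectrum.

**Theorem 5.** *For fixed $m$, the variable $\frac{\pi K}{2\eta}\rho_1$ converges in distribution to $\mu_*$. The limit is almost surely positive, and $\mathbb P(\mu_*<\varepsilon)>0$ for every $\varepsilon>0$.*

Hence the escape time does not self-average, however wide the teacher is.

## 6 Conclusion

The different plateau heights observed by WR control the instability of the plateau. Their signs count the unstable modes. For wide teachers, their fluctuations shorten the escape time from quadratic to linear in the width and produce a power law of escape rates. Theorem 2 sends $\sigma_J$ to zero at a fixed teacher, and its threshold $\delta_0$ depends on that teacher. The time needed for all units to specialize remains open.

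## A Arbitrary teacher

### A.1 Escape rates

The second derivative of (1) along $w_i=w+\varepsilon v_i$ is
$$-\frac2{\pi K}\sum_iv_i^\top Sv_i+\frac{2M}\pi\Big[\phi'(q)|\bar v|^2+\phi''(q)(w\cdot\bar v)^2\Big],\qquad\bar v=\frac1K\sum_iv_i.$$
At a critical point, the Hessian in the variables $J_i$ is the pullback of this form by
$$D\psi=\sqrt{1-q}\,(I-ww^\top)\Sigma^{1/2}.$$
On the subspace $\bar v=0$ the bracket vanishes, which gives (3). On the complementary subspace, where all $v_i$ are equal, the bracket is nonnegative. So no rate exceeds $\rho_1$.

### A.2 Number of unstable modes

Since $D\psi$ is invertible, $n_u$ is the positive index of $S$. By (2) and linear independence, $w\ne0$. For $v\in\mathbb R^N$ put
$$\theta_n=s_n\phi'(s_n),\qquad u_n=\phi'(s_n)\,b_n\cdot v,$$
and let bars denote averages over $n$. Pairing (2) with $w$ and with $v$ gives
$$\bar\theta=q\phi'(q)>0,\qquad\bar u=\phi'(q)\,w\cdot v.$$
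The identity $\phi''(s)=s\phi'(s)^3$ now yields
$$v^\top Sv=\sum_n\theta_nu_n^2-M\bar\theta\,\bar u^2.$$

The map $v\mapsto u$ is onto $\mathbb R^M$. The right side is a diagonal form of positive index $n_+$, minus one square. Its positive index is therefore $n_+$ or $n_+-1$. At the unit vector belonging to the largest $\theta_n$, its value is $\theta_n-\bar\theta/M>0$. This proves Theorem 1. ∎

### A.3 Plateau length

On symmetric configurations,
$$J_i\cdot\nabla_{J_i}\epsilon_g=\frac{2(1-q)}{\pi K}\Big[Mq\phi'(q)-\sum_ns_n\phi'(s_n)\Big].$$
This is positive for large $|J_i|$, because $|s_n|\le\max_n|b_n|<1$. The trajectory $J^0(t)$ started at zero is thus bounded. By Łojasiewicz's theorem, a bounded gradient trajectory of a real-analytic function converges (see Absil et al., 2005). Hence $J^*$ exists.

**An invariant cone.** The matrix $\mathcal H=-\eta\nabla^2\epsilon_g(J^*)$ has top eigenvalue $\rho=\rho_1$. Let $\rho'<\rho$ bound its other eigenvalues. Split a vector as $d=p+r$, with $p$ in the top eigenspace and $r$ orthogonal to it. Choose $\vartheta\in(0,1)$ so that $d^\top\mathcal Hd\ge\rho|d|^2/2$ on the cone $\mathcal C=\{|r|<\vartheta|p|\}$.

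If $\dot d=(\mathcal H+\mathcal E(t))d$ with $\|\mathcal E\|\le\varepsilon$, then
$$\begin{aligned}
\tfrac d{dt}\ln|d|&\le\rho+\varepsilon,\\
\tfrac d{dt}\ln|p|&\ge\rho-2\varepsilon&&\text{when }|r|\le\vartheta|p|,\\
\tfrac d{dt}\ln|r|&\le\rho'+2\varepsilon/\vartheta&&\text{when }|r|\ge\vartheta|p|.
\end{aligned}\tag4$$
Fix $\varepsilon_0\le\rho/4$ with $\rho'':=\rho'+2\varepsilon_0/\vartheta<\rho-2\varepsilon_0$. For $\varepsilon\le\varepsilon_0$, the cone is forward invariant. Choose $R_0$ so that $-\eta\nabla^2\epsilon_g$ is within $\varepsilon_0$ of $\mathcal H$ on the ball of radius $2R_0$ about $J^*$. Choose $t_0$ so that $|J^0(t)-J^*|\le R_0$ for $t\ge t_0$.

**Entering the cone.** Let $\Psi(t)$ be the linearized flow along $J^0$. The vectors $G$ for which $\Psi(t)G$ has growth exponent at most $\rho''$ form a linear subspace. By (4), this subspace misses $\Psi(t_0)^{-1}\mathcal C$, so it has measure zero. Again by (4), every other $G$ satisfies $\Psi(t_1)G\in\mathcal C$ for some $t_1\ge t_0$.

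Let $d=J-J^0$. Then $d(t_1)=\sigma_J\Psi(t_1)G+O(\sigma_J^2)$ lies in $\mathcal C$ for small $\sigma_J$.

**Leaving the plateau.** From time $t_1$ on, and as long as $|d|\le R_0$, the bounds (4) hold with $\varepsilon_0$. They hold with any prescribed $\varepsilon$ while $t\ge t(\varepsilon)$ and $|d|\le R(\varepsilon)$. Passing between two fixed levels of $|d|$ takes bounded time. Hence $|d|$ first reaches each level $R\in(0,R_0]$ at time $(\rho^{-1}+o(1))\ln(1/\sigma_J)$.

Before level $R$ is reached, $\epsilon_g\ge\epsilon_g^*-CR$. At level $R_0$, Taylor's formula on $\mathcal C$ gives
$$\epsilon_g\le\epsilon_g^*-\frac{\rho R_0^2}{8\eta}+o(1).$$
Finally, $\epsilon_g$ is nonincreasing and drops below $\epsilon_g^*+\delta$ in bounded time. Theorem 2 follows with $\delta_0=\rho R_0^2/(8\eta)$. ∎

## B Random teacher

By passing to subsequences, we may assume that $m$ is constant or tends to infinity. Put
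$$\kappa_n=(1+B_n^\top\Sigma B_n)^{-1/2},\qquad y_n=\Sigma^{1/2}b_n=\kappa_n\Sigma B_n,\qquad s_n^0=\bar b\cdot b_n,$$
where $\bar b=\frac1M\sum_nb_n$. Also put
$$A=\sum_ns_n^0\,y_ny_n^\top,\qquad\Gamma=\frac1m\Big(\frac1M+\sqrt{\frac{\ln M}{Mm}}+\frac1m\Big).$$
The vectors $b_n$ and $y_n$ are odd in $B_n$, with $|b_n|<1$ and $|y_n|\le\sqrt{\lambda_+}$.

### B.1 Overlaps

For a nonempty deterministic set $F$ of teacher units, let $Y_F=\sum_{n\in F}y_n$.

**(O1)** We have $\mathbb E|Y_F|^2\le|F|\nu$. If $m\to\infty$, then $|Y_F|^2=(1+o_P(1))|F|\nu/2$. If $|F|\ge M/2$, then $|Y_F|^2\asymp_PM\nu$ for any $m$.

The first claim follows from orthogonality. For the second, note that $\|\kappa_n-2^{-1/2}\|_{L^4}\le C\sqrt\nu$. Replacing each $\kappa_n$ by $2^{-1/2}$ therefore changes $Y_F$ by at most $C\nu\sqrt{|F|}$ in $L^2$. The squared norm of the resulting Gaussian vector has relative variance $O(1/m)$. For constant $m$, the lower bound in the third claim follows from the Berry–Esseen theorem for the first coordinate of $Y_F$.

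**(O2)** We have $Ms_n^0=|b_n|^2+\kappa_nB_n\cdot Y_{\{n\}^c}$. The variables $Z_n=B_n\cdot Y_F/|Y_F|$, for $n\notin F$, are independent standard normals. A union bound gives, with probability tending to one,
$$\max_{n\in F}|B_n\cdot Y_{F\setminus\{n\}}|\le\big(|Y_F|+\sqrt{\lambda_+}\big)\sqrt{2\ln M}.$$

**(O3)** Suppose the random variables $f_n\ge0$ are unchanged when any one teacher vector changes sign. Then
$$\sum_ns_n^0f_n\ge\Delta,\qquad\mathbb E\Delta^2\le C\nu\max_n\|f_n\|_{L^4}^2.$$
Indeed, take $\Delta=M^{-1}\sum_{n<n'}(b_n\cdot b_{n'})(f_n+f_{n'})$. Its terms are orthogonal by parity, and $\|b_n\cdot b_{n'}\|_{L^4}\le C\sqrt\nu$.

### B.2 A norm bound

**Lemma 1.** *For a deterministic matrix $D$, put $d=\|D\|$, $f=\|D\|_F$ and $W_n=DB_nB_n^\top D^\top$. Then*
$$\mathbb E\Big\|\sum_nW_n\Big\|\le C(f^2+Md^2),$$
$$\mathbb E\Big\|\sum_ns_n^0\kappa_n^2W_n\Big\|\le C\Big(\frac{f^2}M+d^2+\sqrt\nu\,df+f^2\sqrt{\frac{\nu\ln M}M}\Big).$$

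*Proof.* We use Chevet's inequality (Gordon, 1985). For a standard Gaussian matrix $G$, it states
$$\mathbb E\|UGV\|\le\|U\|\|V\|_F+\|U\|_F\|V\|.$$

Let $\xi\in\mathbb R^M$ be deterministic, and let $B_n'$ be independent copies of $B_n$. The vectors $U_n,V_n=(B_n\pm B_n')/\sqrt2$ are independent and standard, and
$$B_nB_n^\top-B_n'B_n'^\top=U_nV_n^\top+V_nU_n^\top.$$
Jensen's inequality and two applications of Chevet's inequality give
$$\mathbb E\Big\|\sum_n\xi_nW_n\Big\|\le\Big|\sum_n\xi_n\Big|d^2+4\|\xi\|_2\,df+2\|\xi\|_\infty f^2.\tag5$$
Taking $\xi_n=1$ proves the first bound.

For the second, expand $s_n^0=M^{-1}\sum_{n'}b_{n'}\cdot b_n$. The terms with $n'=n$ are controlled by the first bound. The remaining sum equals four times the average, over uniform random subsets $F$, of the terms with $n\in F$ and $n'\notin F$. For fixed $F$, these terms add up to
$$\sum_{n\in F}\kappa_n^3\,(a\cdot B_n)\,W_n,\qquad a=Y_{F^c}/M,\qquad\mathbb E|a|\le\sqrt{\nu/M}.$$

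Condition on $a$. The summands are independent and odd, while $\kappa_n\le1$ is even. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4), removing the factors $\kappa_n^3$ can only increase the expected norm.

Write $B_n=\xi_n\hat a+B_n^\perp$ with $\hat a=a/|a|$, and expand $W_n$. After division by $|a|$, the terms that are cubic and quadratic in $\xi_n$ contribute at most $C\sqrt M\,d^2$ and $C\sqrt M\,df$. The linear term is bounded by (5), conditionally on $\xi$. The total is at most
$$C|a|\big(\sqrt M\,df+f^2\sqrt{\ln M}\big).\qquad∎$$

### B.3 Location of the plateau

**Lemma 2.** *We have $q=O_P(1/M)$, and*
$$|w-\bar b|+\max_n|\phi''(s_n)-s_n^0|=O_P(M^{-3/2}).$$
*Put $\tilde w=\Sigma^{1/2}w$. For a scalar $0\le c_M=O_P(1)$, in operator norm,*
$$\mathcal R=A-c_M\tilde w\tilde w^\top+O_P(M^{-1/2}\Gamma).\tag6$$
*On the hyperplane $\tilde w^\perp$, the quadratic form of $\mathcal R$ equals that of $\tilde A=\sum_n\phi''(s_n)y_ny_n^\top$.*

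*Proof.* The error at the plateau is at most the error at zero. So $\|\sigma\|\le2\|\zeta\|$ in $L^2(x)$. Since $\|\sigma\|^2\ge2Mq/\pi$ and $\mathbb E\|\zeta\|^2\le1$, we get $q=O_P(1/M)$.

As $|s_n|\le\sqrt q$, expanding (2) gives
$$w=\bar b+\frac1{2M}\sum_ns_n^2b_n+O(q^2).$$
The middle term has norm at most $q\,\|M^{-1}\sum_nb_n^{\otimes3}\|_{\rm HS}$. This tensor is an average of independent centered terms of norm at most one, so it is $O_P(M^{-1/2})$. Together with $\phi''(s)=s+O(|s|^3)$, this proves the first display.

By definition,
$$\mathcal R=\sum_n\phi''(s_n)(y_n-s_n\tilde w)(y_n-s_n\tilde w)^\top-c_M\tilde w\tilde w^\top,\qquad c_M=M\phi''(q)(1-q)^2.$$
This gives the statement about the hyperplane.

Let $\mathbf Y$ be the matrix with columns $y_n$. Lemma 1, (O1) and (O2) give
$$\|\mathbf Y\|^2=O_P(M\Gamma),\qquad|\tilde w|^2=O_P(\nu/M),\qquad\sum_ns_n^2=O_P(M^{-1}+\nu).$$
Hence $\|\tilde A-A\|=O_P(M^{-1/2}\Gamma)$. The cross terms in $\mathcal R$ have norm at most
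$$C|\tilde w|\,\|\mathbf Y\|\Big(q\sum_ns_n^2\Big)^{1/2}=O_P(M^{-1/2}\Gamma).$$
The remaining term has norm at most $CMq^{3/2}|\tilde w|^2$, which obeys the same bound. ∎

### B.4 Many positive eigenvalues

**Lemma 3.** *For each $\varepsilon>0$ there are $c\in(0,1)$ and $k_0$ with the following property. If $\max(m,k_0)\le k\le\min(N,M/\ln M)$, then eventually, with probability at least $1-\varepsilon$,*
$$\mu_{\lceil ck\rceil}(\mathcal R)\ge c\,\lambda_k^2\sqrt{\nu k}.$$

*Proof.* Consider the $k\times k$ matrix
$$X_{ij}=\sum_ns_n^0\kappa_n^2B_{ni}B_{nj}.$$
Lemma 1 gives $\|X\|=O_P(\sqrt{\nu k})$, and (O3) gives $\operatorname{Tr}X\ge-O_P(k\sqrt\nu)$. We next bound $\|X\|_F$ from below.

Fix $i\ne j$ with $i>k/2$, so that $\lambda_i^2\le2\nu/k$. Let $\bar b_i$ and $b_{ni}$ denote $i$-th coordinates, and write
$$X_{ij}=\sum_n\operatorname{sign}(B_{ni})\,c_n+\bar b_i\sqrt{\lambda_i}\sum_n\kappa_n^3B_{ni}^2B_{nj},$$
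$$c_n=\kappa_n^2\,(s_n^0-\bar b_ib_{ni})\,|B_{ni}|\,B_{nj}.$$
The last term in $X_{ij}$ has expected modulus at most $\sqrt3\,\lambda_i$. The coefficients $c_n$ are independent of the signs of $B_{1i},\dots,B_{Mi}$.

Here $M\nu\to\infty$, so (O1) and (O2) give $|s_n^0|\asymp_P\sqrt{\nu/M}$. Also $\mathbb E|\bar b_ib_{ni}|\le\lambda_i/\sqrt M$. Thus there is $\delta>0$ such that, for large $k_0$,
$$\mathbb P\big(|c_n|<\delta\sqrt{\nu/M}\big)\le\varepsilon.$$
By Markov's inequality, at least $M/2$ coefficients reach this level with probability at least $1-2\varepsilon$.

Erdős (1945) showed that a sum with independent uniform signs, having $M'$ coefficients of modulus at least one, lies in a given interval of length $r$ with probability at most $C(1+r)/\sqrt{M'}$. Enlarging $k_0$, we obtain
$$\mathbb P\big(|X_{ij}|\le\varepsilon\delta\sqrt\nu/2\big)\le C\varepsilon.$$
Applying Markov's inequality to the number of small entries gives $\|X\|_F^2\ge c_1\nu k^2$ with probability at least $1-C\varepsilon$. Here and below, the constants $c_1,c_2,c_3$ depend on $\varepsilon$.

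Outside an event of probability $C\varepsilon$, the sum of the positive eigenvalues of $X$ is therefore at least
$$\tfrac12\big(\|X\|_F^2/\|X\|+\operatorname{Tr}X\big)\ge c_2\sqrt\nu\,k^{3/2},$$
once $k_0$ is large. Since $\|X\|=O_P(\sqrt{\nu k})$, at least $c_3k$ eigenvalues exceed $c_3\sqrt{\nu k}$.

By Lemmas 1 and 2, replacing $s_n^0$ with $\phi''(s_n)$ changes $X$ by $O_P(M^{-1/2})$, which is negligible. Call the new matrix $\tilde X$. The leading $k\times k$ block of $\tilde A$ is $\Lambda\tilde X\Lambda$, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. So the form of $\tilde A$ is at least $\frac12c_3\lambda_k^2\sqrt{\nu k}\,|v|^2$ on a subspace of dimension at least $c_3k$. Intersect this subspace with $\tilde w^\perp$, apply Lemma 2, and rescale $\varepsilon$. ∎

### B.5 Scaling with width

By (3), Theorem 3(a) is equivalent to $\mu_1(\mathcal R)\asymp_P\Gamma$. The upper bound follows from (6) and Lemma 1 with $D=\Sigma$.

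**Lower bound for $M\ge m\ln M$.** Here $\Gamma\asymp m^{-2}$. Lemma 3 with $k=\max(m,k_0)$ gives the claim.

**Lower bound for $M<m\ln M$.** Here $\Gamma\asymp\frac\nu M(1+\sqrt{M\nu\ln M})$. Fix $\gamma\in(0,1)$ and put $n_0=\lfloor M^\gamma\rfloor$. Since $n_0/m\to0$, Chebyshev's inequality gives, uniformly for $n\le n_0$,
$$\kappa_n^2=\tfrac12+o_P(1),\qquad|b_n|^2=\tfrac12+o_P(1),\qquad|y_n|^2=(1+o_P(1))\,\nu/2.$$

Apply (O2) with $F=\{n>n_0\}$. The overlaps among the first $n_0$ units contribute only $O_P(\sqrt{n_0\nu\ln M})$ to $Ms_n^0$. For the index $n\le n_0$ that maximizes $Z_n$, (O1) therefore gives
$$2Ms_n^0\ge(1-o_P(1))\big(1+\sqrt{2\gamma M\nu\ln M}\big).$$

We test (6) on $y_n$. Use (O3) with $f_{n'}=(y_{n'}\cdot y_n)^2$ for $n'\ne n$ and $f_n=0$. These have $L^4$ norm $O(m^{-3})$. A union bound over $n\le n_0$ gives
$$\frac{y_n^\top Ay_n}{|y_n|^2}\ge s_n^0|y_n|^2-O_P\big(\sqrt{n_0\nu}\,m^{-2}\big)=s_n^0|y_n|^2-o_P(\Gamma).$$

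For each fixed $n$, and with $\bar y=\Sigma^{1/2}\bar b$,
$$\mathbb E(\bar y\cdot y_n)^2\le C\big(m^{-2}M^{-2}+m^{-3}M^{-1}\big).$$
By Lemma 2 and another union bound, the rank-one term in (6) contributes $O_P(n_0\Gamma/M)=o_P(\Gamma)$. Letting $\gamma\to1$, we conclude that
$$\mu_1(\mathcal R)\ge(1-o_P(1))\,\frac\nu{4M}\big(1+\sqrt{2M\nu\ln M}\big).\tag7$$
This completes part (a).

**The sharp constant.** If $M/m\to0$, the estimates for $\kappa_n$ and $|b_n|$ hold uniformly over all $n\le M$. Then (O1) and (O2) give
$$2M\max_n|s_n^0|\le(1+o_P(1))\big(1+\sqrt{2M\nu\ln M}\big).$$
Chevet's inequality and Gaussian concentration give
$$\|\mathbf Y\|\le\max_n\kappa_n\cdot\big(\sqrt\nu+\lambda_+\sqrt M+O_P(\lambda_+)\big)=(1+o_P(1))\sqrt{\nu/2}.$$
Since $\|A\|\le\max_n|s_n^0|\,\|\mathbf Y\|^2$, equation (6) shows that (7) is sharp. Part (b) follows from (3). ∎

### B.6 Spectrum of escape rates

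**Proof of Theorem 4(a).** The teacher vectors are almost surely independent, so by Theorem 1 it suffices to study $n_+/M$. Take $F=\{3,\dots,M\}$ in (O2). By Lemma 2, for $n=1,2$ the sign of $s_n$ is that of
$$Z_n+\frac{|b_n|^2+b_1\cdot b_2+O_P(M^{-1/2})}{\kappa_n|Y_F|}.$$
If $m\to\infty$, the fraction is $(1+o_P(1))/\sqrt{M\nu}$. If $m$ is constant, both the fraction and $1/\sqrt{M\nu}$ tend to zero. With $\Phi_M=\Phi(1/\sqrt{M\nu})$, it follows that
$$\mathbb P(s_1>0)=\Phi_M+o(1),\qquad\mathbb P(s_1>0,\ s_2>0)=\Phi_M^2+o(1).$$
The $s_n$ are exchangeable, so $n_+/M-\Phi_M\to0$ in $L^2$. ∎

**Proof of Theorem 4(b).** For $k\ge m$ we have $\lambda_k\asymp m^{-1}(k/m)^{-(1+\beta)}$. The claim is thus that $\mu_k(\mathcal R)\asymp_P\lambda_k^2\sqrt{\nu k}$. The lower bound is Lemma 3 with block size $\max(k_0,\lceil k/c\rceil)$.

For the upper bound, restrict to the vectors in $\tilde w^\perp$ whose first $k-2$ coordinates vanish. This subspace has codimension at most $k-1$, and on it the form of $\mathcal R$ equals that of $\tilde A$. Let $D$ be $\Sigma$ with its first $k-2$ entries set to zero. Then $d\le C\lambda_k$ and $f^2\le Ck\lambda_k^2$. Lemmas 1 and 2 bound the restricted form by $O_P(\lambda_k^2\sqrt{\nu k})$, and the min-max principle finishes the proof. ∎

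### B.7 Asymptotic distribution

The matrix $A$ is the contraction of $M^{-1/2}\sum_nb_n\otimes y_n\otimes y_n$ with $M^{-1/2}\sum_nb_n$.

Couple all values of $N$ through infinite sequences $B_n$. For fixed $m$, the summands are centered and bounded, and they converge in $L^2$ to their $L=\infty$ versions as $N\to\infty$. Replacing them by these versions changes both normalized sums by $o(1)$ in $L^2$, uniformly in $M$. By the central limit theorem for bounded Hilbert-valued variables, the sums converge jointly to $(\mathcal T,h)$. Hence $A$ converges in distribution to $\mathcal T[h]$ in Hilbert–Schmidt norm.

The other terms in (6) tend to zero, so (3) gives the stated convergence. Theorem 3(a) implies $\mu_*>0$ almost surely. Finally, $\mu_*\le|h|\,\|\mathcal T\|_{\rm HS}$, and a centered Gaussian measure on a separable Hilbert space charges every ball about zero. Thus $\mathbb P(\mu_*<\varepsilon)>0$ for every $\varepsilon>0$. This proves Theorem 5. ∎
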